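# Classification boundaries of subsampled random forests for high dimension low sample size Gaussian data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the critical signal exponent of Breiman's random forest, with fully grown Gini trees and subsampling without replacement, as the dimension $d$ tends to infinity. The two classes are Gaussian, have equal sample sizes and a common diagonal covariance matrix. Their standardized mean difference has length $d^{\delta}$ and polynomially small coordinates. Suppose that there are at least $d$ trees, that each tree uses a fraction $\rho\ge 1/3$ of the $N$ training vectors, and that each node examines $d^{\kappa}$ features, with $0<\kappa<2/3$. If $N=o(\log d)$, the error tends to $0$ for $\delta>1/4$ and to $1/2$ for $\delta<1/4$. If $\log d\ll N\le(\log d)^{3-\varepsilon}$, the transition is instead at $\delta=\frac14+\frac{\kappa\rho}{2(1+\rho)}$, which is $1/3$ for $\sqrt d$ features and half-sampling. Between the two exponents, enlarging the training set turns an asymptotically perfect forest into a coin toss.

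*AMS subject classifications:* primary 62H30; secondary 62E20.

*Keywords:* Asymptotic analysis; Binary discrimination; Classification boundary; High dimensional data; Random forests.

## 1. Introduction

The subject of this paper is the *random forest* of Breiman [3] as a binary discrimination method for High Dimension, Low Sample Size (HDLSS) data. For Gaussian classes with common diagonal covariance and fixed sample sizes, Bolivar-Cime and Marron [2], following Hall et al. [8], showed that four methods are asymptotically equivalent: Mean Difference (MD), Support Vector Machine, Distance Weighted Discrimination and Maximal Data Piling. They also showed that Naive Bayes can be worse, because it estimates a weight for each coordinate. A forest also weights the coordinates, by selecting among them, and we ask where it stands in this comparison. Our criterion is the *classification boundary* of Hall et al. [9], the signal size at which the error passes from $1/2$ to $0$.

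The empirical evidence is mixed. Breiman [3] reported that forests handle many weak inputs well, while Statnikov et al. [16] found them inferior to support vector machines on microarray data. The consistency theorems for Breiman's splitting rule in [15, 5, 12] concern fixed dimension, or need sparsity or a sufficient decrease of impurity. Mei et al. [13] separate forests from single trees when the partitions do not depend on the training data. The recent preprint [1] studies forests in the HDLSS setting and points out that a tree reads at most $N-1$ coordinates, which handicaps it under dense weak signals. The weakness of a single tree is therefore not new. Our contribution is the exact exponent for the forest, its dependence on the tuning parameters, and its deterioration with the sample size. We know of no earlier result of this kind.

Section 2 describes the methods. Section 3 gives the results, for classes of equal size and signals with small coordinates. When $N=o(\log d)$, a large forest attains the boundary $d^{1/4}$ of MD, although the error of each tree tends to $1/2$. When $\log d\ll N\le(\log d)^{3-\varepsilon}$, it loses a power of $d$. Section 4 discusses the results and their limits, and Section 5 contains the proofs.

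## 2. Binary discrimination methods

The training set consists of vectors $\mathbf x_i=(x_{i1},\dots,x_{id})^\top$ with labels $y_i\in\{-1,1\}$, $i=1,\dots,N$. The labels define the classes $C_+$ and $C_-$. A new vector $\mathbf z$ is to be classified.

### 2.1. Mean Difference

With class means $\bar{\mathbf x}_\pm$, the MD method returns the sign of
$$(\bar{\mathbf x}_+-\bar{\mathbf x}_-)^\top\big(\mathbf z-(\bar{\mathbf x}_++\bar{\mathbf x}_-)/2\big).\tag{1}$$

### 2.2. Randomized classification tree

A *node* is a set $A$ of training indices, and $p=p(A)$ is the mean of its labels. It is *pure* if $|p|=1$. The root $I$ is a uniformly random subset of $\{1,\dots,N\}$ of size $s$.

Sorting $A$ by one feature and cutting between two consecutive values gives a lower part $A_L$ and an upper part $A_R$, with label means $p_L$ and $p_R$. The *gain* of the cut is
$$\frac{|A_L||A_R|}{|A|}(p_R-p_L)^2=|A_L|(p_L-p)^2+|A_R|(p_R-p)^2,\tag{2}$$
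which is proportional to the decrease in Gini impurity. A cut is *pure* if both parts are pure.

At each impure node, $M$ distinct features are drawn at random; $M$ is usually called *mtry*. A feature with the largest gain is chosen, and then one of its best cuts. Both kinds of ties are broken uniformly at random. The threshold is the midpoint of the two consecutive values. Splitting continues until all leaves are pure, and the tree returns the label $T(\mathbf z)$ of the leaf containing $\mathbf z$.

### 2.3. Random forest

The forest takes the majority vote of $B$ trees, grown independently given the data, and breaks ties by a coin toss. Its *score* is
$$F=E[\,T(\mathbf z)\mid \mathbf x_1,\dots,\mathbf x_N,\mathbf z\,].$$
For $B=\infty$ it returns the sign of $F$. This is the algorithm of [3], with subsampling in place of the bootstrap as in [15].

## 3. Asymptotic results for the random forest

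We let $d\to\infty$ under the following assumptions.

**(A1)** Each class has $N/2$ training vectors. All vectors are independent, with distribution $N_d(v_d,\Sigma_d)$ in $C_+$ and $N_d(0,\Sigma_d)$ in $C_-$, where $\Sigma_d$ is diagonal and positive definite. The vector $\theta=\Sigma_d^{-1/2}v_d/2$ satisfies
$$\|\theta\|=d^{\delta+o(1)},\qquad \max_j|\theta_j|\le d^{-\eta},$$
for some $0<\delta<1/2$ and $\eta>0$.

**(A2)** $M=d^{\kappa+o(1)}$ with $0<\kappa<2/3$. The subsample size $s$ is even, $N/3\le s\le N$, and $s/N\to\rho$.

**(A3)** One of the following two regimes holds, and it determines the number $\gamma$:

- **(S)** $N=o(\log d)$, and $\gamma=0$.
- **(L)** $N/\log d\to\infty$ and $N\le(\log d)^{3-\varepsilon}$ for some $\varepsilon>0$, and $\gamma=\kappa\rho/(1+\rho)$.

Regime (S) includes fixed sample sizes. Let $e_d$ be the probability, over the training data, the trees and $\mathbf z$, that the forest misclassifies $\mathbf z$. By symmetry it is the same for both classes. Write $\Phi$ and $\varphi$ for the standard normal distribution function and density.

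**Theorem 3.1.** *Assume (A1)–(A3), and let $\mathbf z$ come from $C_+$. Then $\mu_d=EF$ satisfies $\mu_d=d^{2\delta-1+o(1)}$, and there is $\tau_d=d^{\gamma-1/2+o(1)}$ such that $(F-\mu_d)/\tau_d$ converges in distribution to $N(0,1)$. For every sequence $B=B_d\in\{1,2,\dots,\infty\}$,*
$$e_d=\Phi\left(-\frac{\mu_d}{\sqrt{\tau_d^2+1/B}}\right)+o(1).\tag{3}$$
*In particular, suppose that $\log B/\log d\to b\in[0,\infty]$, and put*
$$\delta^*=\max\left\{\frac14+\frac\gamma2,\ \frac12-\frac b4\right\}.$$
*Then $e_d\to0$ if $\delta>\delta^*$, and $e_d\to1/2$ if $\delta<\delta^*$.*

A single tree has error $(1-\mu_d)/2$, which tends to $1/2$ for every $\delta<1/2$. For the usual choice $M=\lfloor\sqrt d\rfloor$ and for $B\ge d$, the exponents are as follows.

| Regime | Subsampling fraction | $\delta^*$ |
|---|---|---|
| (S) | any $\rho\ge1/3$ | $1/4$ |
| (L) | $\rho=1/2$ | $1/3$ |
| (L) | $\rho=1$ | $3/8$ |

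In comparison, if the variances are bounded away from zero and infinity, the error of MD tends to zero for all $\delta>1/4$ in both regimes. Indeed, the two factors in (1) are independent, and their product has mean $\pm\|v_d\|^2/2$ and variance $O(d+\|v_d\|^2)$.

No method can improve the exponent $1/4$ in general. Let all $|\theta_j|$ be equal, with independent random signs. In the standardized coordinates of Section 5, the densities of the $j$th feature under the two labels of $\mathbf z$, relative to the standard normal law, are proportional to $\cosh\{\theta_j(\sum_iy_ix_{ij}\pm z_j)\}$. Their squared Hellinger distance is $O(N\theta_j^4)$, and the sum over $j$ tends to zero when $\delta<1/4$.

The next statement is immediate from (3) and the remark on MD.

**Corollary 3.1.** *Let $\Sigma_d=I_d$ and $v_d=d^{\delta-1/2}\mathbf 1_d$, with $1/4<\delta<1/3$. Take classes of equal size, $M=\lfloor\sqrt d\rfloor$, $s=N/2$ and $B\ge d$. If $N=4$, then $e_d\to0$. If $N=4\lceil(\log d)^2\rceil$, then $e_d\to1/2$. The error of MD tends to zero in both cases.*

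The methods in [2] are compared through their normal vectors. A forest has none, but the slope of the least squares linear approximation to its score can take that role.

**Proposition 3.1.** *Assume (A1), (A2), regime (L) and $\Sigma_d=I_d$. For $\mathbf z$ from $C_+$, let $\widehat v=\operatorname{Cov}(\mathbf z,F\mid\mathbf x_1,\dots,\mathbf x_N)$. Then $\operatorname{Angle}(\widehat v,\bar{\mathbf x}_+-\bar{\mathbf x}_-)\to\pi/2$ in probability.*

## 4. Discussion

The proof shows that the score is asymptotically a sum of one term for each feature, and that the size of a term is governed by how often the trees select that feature. In regime (S) many features separate the root perfectly, so the selection is spread almost evenly. In regime (L) the gain is fine enough to rank the features. Since the signal is weak, the ranking mostly reflects noise, and overlapping subsamples share this noise. The forest then acts as if it used only $d^{1-2\gamma}$ of the features. This is a stronger form of the effect that [2] identified for Naive Bayes. It is reduced by taking $\kappa$ small, since $\delta^*\to1/4$ as $\kappa\to0$ when $B\ge d$.

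The results determine exponents only. The factors $d^{o(1)}$ may matter at realistic dimensions, and we make no claim at $\delta=\delta^*$. We have not treated bootstrap weights, unequal class sizes, correlated features, or $N$ of exact order $\log d$. The exponent $3$ in (L) comes from Lemma 5.1, and we do not know whether it is needed.

## 5. Proofs of results

### 5.1. Notation

The trees are unaffected by an affine change of any coordinate. We may therefore assume that $x_{ij}\sim N(y_i\theta_j,1)$ and $z_j\sim N(\pm\theta_j,1)$. Let $X_j=(x_{1j},\dots,x_{Nj})$, and call $(X_j,z_j)$ the *data* of feature $j$.

We write $f\lesssim g$ if $f\le(\log d)^Cg$ for large $d$; thus $N\lesssim1$. The constants $c,C>0$ may change from line to line, and do not depend on $d$, the feature or the node. A quantity is *negligible* if it is smaller than every power of $1/d$. Throughout, $d$ is large.

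Under the *null law* $P_0$, the data $(x,u)\in\mathbb R^N\times\mathbb R$ of a feature are standard normal. Put $S=\sum_iy_ix_i$. The law of $X_j$ has density $L_j=\exp(\theta_jS-N\theta_j^2/2)$ with respect to $P_0$. Under $P_0$ the ranks of $x$ are independent of $\sum_i|x_i|$, which bounds $|S|$. Hence, for every function $g\ge0$ of the ranks,
$$E_0[g\,|L_j-1|]\lesssim d^{-\eta}E_0g,\qquad E_0[g\,|S|(1+L_j)]\lesssim E_0g.\tag{4}$$

**Strong entries.** To compute $T(\mathbf z)$ it suffices to follow the path of $\mathbf z$, which has fewer than $N$ steps. Draw in advance independent lists $J_1,\dots,J_N$ of $M$ features, one for each step. Give each entry of each list two independent uniform *marks*. The first, $\zeta$, breaks ties between features, and the second chooses among the best cuts.

Let $G(x,A)$ be the largest gain of the column $x$ at an impure node $A$. To an entry whose largest gain is $g$, assign
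$$U=P_0\{G(\cdot,A)>g\}+\zeta\,P_0\{G(\cdot,A)=g\}.\tag{5}$$
Under $P_0$, $U$ is uniform on $(0,1)$. Letting the entry with the smallest $U$ *win* reproduces the algorithm. Call an entry *strong* if
$$U\le\alpha:=(\log d)^2/M.$$
We modify the tree so that it stops and returns $0$ when no entry is strong. By Lemma 5.2(b) below, this changes $F$ by a negligible amount in $L^2$. We use the modified score except when counting votes.

**The ideal path.** This path also starts at $I$. At each impure node it draws $M$ fresh independent null entries, conditioned on at least one being strong. It splits by the winner and moves to the child selected by the winner's $u$. Let $V(A)$ be the expected final label of the ideal path started at $A$. It depends only on the *type* of $A$, by which we mean its two class counts.

### 5.2. Auxiliary lemmas

Put $r=\lfloor\log M/(2\log N)\rfloor$. By (A3), $r\ge c\log d/\log\log d$ and $r^3/N\to\infty$.

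**Lemma 5.1.** *The chosen cut of a strong entry is pure or has gain at least $r$. For this cut, $V(A_R)-V(A_L)$ has the sign of $p_R-p_L$ and absolute value at least $N^{-1/2}$.*

**Proof.** Let $a$ be the minority count of the node. Under $P_0$, the lowest $\min(a,r)$ points all belong to the minority class with probability at least $N^{-r}\ge M^{-1/2}>\alpha$. If $a>r$, this event gives a gain of at least $r$, by (2). If $a\le r$, it gives a pure cut, and only pure cuts attain the largest possible gain. An entry with a smaller gain thus has $U>\alpha$. This proves the first assertion.

We next show, by induction on $n=|A|$, that
$$|V(A)-p|\le\frac8r(2-p^2)\qquad\text{whenever }n\ge r/4.\tag{6}$$
This is clear for pure nodes. At an impure node, condition on the winner's ranks and on its cut, with $|A_L|=k$ and gain $g$. Its order statistics on $A$ are still those of a normal sample. The probability $\pi_L$ of moving left therefore lies in $[k/(n+1),(k+1)/(n+1)]$, so $|\pi_L-k/n|\le1/n$. With $\pi_R=1-\pi_L$, it follows that
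$$|\pi_Lp_L+\pi_Rp_R-p|\le\frac2n,\qquad \pi_Lp_L^2+\pi_Rp_R^2\ge p^2+\frac{g-1}n.$$
For a pure cut, the first inequality suffices, since $2/n\le8/r$. Otherwise $g\ge r$, and both children have at least $r/4$ points by (2). By induction,
$$|\pi_LV(A_L)+\pi_RV(A_R)-p|\le\frac2n+\frac8r\Big(2-p^2-\frac{r-1}n\Big)\le\frac8r(2-p^2).$$
Averaging over the cut proves (6).

The second assertion is obvious for a pure cut. For a cut with gain at least $r$, we have $|p_R-p_L|\ge2\sqrt{r/N}$. By (6), replacing $p$ by $V$ changes this difference by at most $32/r=o(\sqrt{r/N})$. □

In the next two lemmas, the signs in $z_j\sim N(\pm\theta_j,1)$ may depend on $j$. The *history* before a step consists of $I$, the earlier lists, and the identities, data and marks of the earlier winners. To *censor* a list is to record the data and marks of each strong entry, and a blank for each other entry.

**Lemma 5.2.** *Given any history that ends at an impure node:*

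(a) *the censored current list is within total variation distance $d^{-c}$ of a censored list of independent null entries;*

(b) *the probability that no entry is strong is negligible.*

*The same holds for the entries of the other features if we also condition on the data and marks of one feature and on the steps at which it is listed.*

**Proof.** The history determines the earlier nodes. Given the history, the features that have not won are independent. Each has its original law, conditioned on its earlier values of $U$ exceeding those of the winners, which are at most $\alpha$. By (4), this conditioning event has probability at least $1-2N\alpha\ge1/2$. Such a feature is therefore strong at the present step with probability at most $4\alpha$.

Compare each censored entry with a null one. For a feature not listed before, the distance is $\lesssim\alpha d^{-\eta}$, by (4). For a feature that was listed before but has not won, it is at most $5\alpha$, and the expected number of these entries is at most $NM^2/(d-1)$. The expected number of earlier winners in the list is at most $NM/(d-1)$. The total distance is thus $\lesssim d^{-\eta}+M/d$, which gives (a).

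Since $NM/d\to0$, at least $M/2$ entries are new, except with probability $e^{-cM}$. They are strong independently, each with probability at least $\alpha/2$. As $(1-\alpha/2)^{M/2}\le e^{-(\log d)^2/4}$, we obtain (b).

Under the additional conditioning, the other entries of each list are $M$ or $M-1$ features drawn uniformly from $d-1$, and the argument is unchanged. □

We now define two functions of a column $x$. Let $\psi(U)=(1-U)^{M-1}1\{U\le\alpha\}$, and let $t$ be the threshold of the chosen cut. Put
$$f_A(x)=E_{\rm marks}\big[\psi(U)\,\varphi(t)\,\{V(A_R)-V(A_L)\}\big],\qquad K(x)=E\sum_Af_A(x),$$
where the sum runs over the impure nodes of an ideal path independent of $x$. Also put
$$W(x)=E_I\sum P\{x\text{ is strong at a uniformly random subset of }I\text{ of the given type}\},$$
where the sum runs over the impure types that fit in $I$. There are at most $N^2$ of them. The function $W$ depends only on the ranks of $x$.

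Suppose that a random node is generated independently of $x$ and its marks, and is uniform given $I$ and its type. Then $x$ is strong there with probability at most $W(x)$. By exchangeability within the classes, this applies to each step of the ideal path. It also applies to each step of the *$j$-blind path*, which is the real path with the entries of feature $j$ ignored, even given the lists. In particular,
$$|K|\le NW,\qquad E_0W\le N^2\alpha\lesssim1/M.\tag{7}$$

**Lemma 5.3.** *Let $H_j(x,u)=E[F\mid X_j=x,\ z_j=u]$. There is a constant $H_j^\circ$ such that*
$$|H_j(x,u)-H_j^\circ|\lesssim\frac Md\,W(x).\tag{8}$$
*If $u\sim N(\vartheta,1)$ with $|\vartheta|\le d^{-\eta}$, then, uniformly in $x$,*
$$D_j^\vartheta(x):=\operatorname{Cov}(H_j(x,u),u)=\frac Md\big\{K(x)+O(d^{-c}W(x))\big\}.\tag{9}$$

**Proof.** Let $H_j^\circ$ be the mean output of the $j$-blind path. Let $\mathcal L$ be the set of steps at which $j$ is listed, so that $|\mathcal L|$ is binomial with parameters $N$ and $M/d$. The real and blind paths differ only if, at a step in $\mathcal L$, the column $x$ is strong at the blind node. This event does not involve $u$, and given $\mathcal L$ its probability is at most $|\mathcal L|W(x)$. This proves (8). Since the blind output is independent of $u$, it also shows that the event $|\mathcal L|\ge2$ contributes $\lesssim(M/d)^2W(x)$ to $D_j^\vartheta(x)=E[T\,(u-\vartheta)]$.

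The event $\mathcal L=\emptyset$ contributes zero. Now condition on $\mathcal L=\{\ell\}$, which has probability $(M/d)(1+O(NM/d))$. Whether $j$ wins does not depend on $u$, and if it does not win, the contribution is again zero.

Condition further on a history ending at an impure node $A$ at step $\ell$, and on marks for which $x$ is strong at $A$. By Lemma 5.2, feature $j$ wins with probability $\psi(U)+O(d^{-c})$. The path then moves to $A_R$ if $u>t$, and to $A_L$ otherwise. Applying Lemma 5.2 to each later step, its mean output is $V(A_R)+O(d^{-c})$ or $V(A_L)+O(d^{-c})$, respectively. Moreover,
$$E[(u-\vartheta)1\{u>t\}]=\varphi(t-\vartheta)=\varphi(t)+O(d^{-\eta}).$$
After averaging over the marks, the contribution is $f_A(x)+O(d^{-c})P\{x\text{ is strong at }A\}$.

Finally, given $I$, the laws of the type of the $\ell$th node on the real and ideal paths differ by $O(d^{-c})$, again by Lemma 5.2. On both paths the node is uniform given its type. Replacing the real node by the ideal one therefore costs $O(d^{-c}W(x))$. Summing over $\ell$ gives (9). □

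The next lemma shows that every node pushes the vote in the correct direction, so that different levels of the tree cannot cancel.

**Lemma 5.4.** *For every impure node $A$, $E_0[Sf_A]\gtrsim1/M$. Consequently,*
$$1/M\lesssim E_0[SK]\lesssim1/M.\tag{10}$$

**Proof.** The root has equal class counts with probability at least $1/(N+1)$. So (10) follows from the first assertion, (4) and (7).

Points outside $A$ contribute zero to $E_0[Sf_A]$. Let $n=|A|$, let $\xi_1<\dots<\xi_n$ be the values of $x$ on $A$, and let $y_{(1)},\dots,y_{(n)}$ be their labels. The labels form a uniform arrangement, independent of $\xi$. Put $Q_i=\sum_{l>i}(y_{(l)}-p)$. The cut after position $i$ has gain $nQ_i^2/\{i(n-i)\}$, and $p_R-p_L$ has the sign of $Q_i$. Summation by parts gives
$$S_A:=\sum_ly_{(l)}\xi_l=\sum_{i<n}Q_i(\xi_{i+1}-\xi_i)+p\sum_l\xi_l.\tag{11}$$

Let $\chi_k$ be the probability, given the labels, that cut $k$ is chosen, and let $\Gamma_{k,h}=E[\chi_k\mid Q_k=h]$. When $\Gamma_{k,h}>0$, let $\omega_{k,h}$ be $P(Q_k=h)$ times the mean of $\psi(U)$ for an entry whose largest gain is $nh^2/\{k(n-k)\}$. This mean is nondecreasing in the gain. Therefore
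$$\sum_{k,h}\omega_{k,h}\Gamma_{k,h}=E_0\psi(U)\ge\frac1{2M},\qquad\sum_{k,h}\omega_{k,h}\le nE_0\psi(U)\le\frac nM.$$
With $t=(\xi_k+\xi_{k+1})/2$, we have
$$E_0[Sf_A]=\sum_{k,h}\omega_{k,h}\{V(A_R)-V(A_L)\}\,E[\chi_kS_A\varphi(t)\mid Q_k=h].$$
Let $\epsilon_d$ denote any quantity smaller than every power of $1/\log d$. By Lemma 5.1, it suffices to prove that, whenever $\omega_{k,h}>0$,
$$\operatorname{sign}(h)\,E[\chi_kS_A\varphi(t)\mid Q_k=h]\ge c\,n^{-3}\,\Gamma_{k,h}-\epsilon_d.\tag{12}$$
By reflecting $x$ and exchanging the labels, we may assume that $k\le n/2$ and $h>0$.

Let $q_i=E[Q_i\mid Q_k=h]=h\min\{i/k,(n-i)/(n-k)\}$. Let $\Xi$ be the mean of the upper $n-k$ values of $\xi$ minus the mean of the lower $k$. Then
$$\sum_iq_i(\xi_{i+1}-\xi_i)=h\,\Xi,\qquad E\Big[\varphi(t)\sum_l\xi_l\Big]=-E[t\varphi(t)].\tag{13}$$
The second identity is Gaussian integration by parts, since a common shift of all the points shifts $t$ by the same amount.

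*Case 1: The cut is pure.* Here $Q_i=q_i$, $\Gamma_{k,h}=1$, $h\ge1$ and $p\ge0$. The density of $(\xi_k,\xi_{k+1})$ at $(t-a,t+a)$, $a>0$, is proportional to
$$\Phi(t-a)^{k-1}\Phi(-t-a)^{n-k-1}\varphi(t-a)\varphi(t+a).$$
For $t>0$, replacing $t$ by $-t$ multiplies it by $\{\Phi(t-a)/\Phi(-t-a)\}^{n-2k}\ge1$. Hence $E[t\varphi(t)]\le0$, and the left side of (12) is at least $E[\varphi(t)\Xi]$.

We have $\Xi\ge(\xi_n-\xi_1)/n$. With probability bounded away from zero, $\xi_n-\xi_1\ge1$ and $\max|\xi_l|\le2\sqrt{\log n}$, and then $\varphi(t)\ge cn^{-2}$. This gives (12).

*Case 2: The cut is not pure.* Its gain $g$ is at least $r$. Hence $n\ge r$, $k\ge r/4$ and $h^2\ge rk/2$, so $h\ge r/3$. Given $Q_k=h$, the labels on the two sides are independent uniform arrangements. We use Hoeffding's inequality [11]: a centered sum of $m$ labels drawn without replacement has absolute value at least $a$ with probability at most $2e^{-a^2/(2m)}$.

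Let $k'=\min(16k,n)$. For $i\le k'$, the inequality gives
$$P\{|Q_i-q_i|>r^{-1/4}h\mid Q_k=h\}\le2e^{-\sqrt r/64}=\epsilon_d.$$
For $k'<i<n$, cut $i$ has gain at least $g$ only if $|Q_i|\ge a_i:=\{g\,i(n-i)/n\}^{1/2}$. Here $q_i/a_i\le\sqrt{k/i}\le1/4$ and $a_i^2\ge r\min(i,n-i)/2$. Also, up to sign, $Q_i-q_i$ is a centered sum of $\min(i-k,n-i)$ labels. So this event has conditional probability at most $2e^{-9r/64}$.

Thus, except with probability $\epsilon_d$, $\chi_k$ equals the corresponding quantity computed from $Q_1,\dots,Q_{k'}$ alone. For $k'<i<n$ we also have
$$E[Q_i-q_i\mid Q_1,\dots,Q_{k'}]=(Q_{k'}-q_{k'})\frac{n-i}{n-k'}.$$
Together these facts give, for every $i$,
$$\big|E[\chi_k(Q_i-q_i)\mid Q_k=h]\big|\le r^{-1/4}h\,\Gamma_{k,h}+\epsilon_d.$$
By (11) and (13), the left side of (12) is at least
$$\Gamma_{k,h}\,E\big[\varphi(t)\{h\Xi-r^{-1/4}h(\xi_n-\xi_1)-|t|\}\big]-\epsilon_d.\tag{14}$$

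The variable $\Xi$ is at least the overall mean of $\xi$ minus the mean of its lowest $\lfloor n/2\rfloor$ values. That difference is a $Cn^{-1/2}$-Lipschitz function of the sample, and its expectation tends to $\sqrt{2/\pi}$. By Gaussian concentration, outside an event of probability $O(n^{-10})$ we have $\Xi\ge1/2$ and $\max|\xi_l|\le5\sqrt{\log n}$. The expression in braces in (14) is then at least $h/4$, because $\log n=O(\log\log d)$. The exceptional event contributes $O(hn^{-4})$, by the Cauchy–Schwarz inequality. Since $E\varphi(t)\ge cn^{-2}$, (12) follows. □

The exponent $\gamma$ arises in the last lemma.

**Lemma 5.5.** *In $L^2(P_0)$, both $\|W\|_2$ and $\|K\|_2$ equal $d^{\gamma+o(1)}/M$.*

**Proof.** By (7), we need an upper bound for $\|W\|_2$ and a lower bound for $\|K\|_2$.

*Regime (S).* Each possible value of $G(\cdot,A)$ has null probability at least $2^{-N}$. By (5), any fixed column is strong at any fixed node with probability at most $2^N\alpha$ over its marks. Thus $W\le N^22^N\alpha=d^{o(1)}/M$. Also $\|K\|_2\ge E_0[SK]/\sqrt N\gtrsim1/M$, by (10).

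*Regime (L), upper bound.* Write $\rho_d=s/N$. Let $a\in\{-1,1\}^N$ be uniform, and let $J$ contain each position independently with probability $\rho_d$. For every function $w$ of $(J,a_J)$,
$$\|E[w\mid a]\|_2\le\|w\|_{1+\rho_d}.\tag{15}$$
This is a case of hypercontractivity for the erasure channel (Nair and Wang [14]), and we include a proof.

By duality, (15) says that $\|E[f(a)\mid J,a_J]\|_\nu\le\|f\|_2$ for $f\ge0$, where $\nu=1+1/\rho_d\in[2,4]$. This inequality tensorizes by Minkowski's inequality, so it suffices to take $N=1$ and $f=1+\lambda a$ with $|\lambda|\le1$. It then reads
$$1-\rho_d+\frac{\rho_d}2\{(1+\lambda)^\nu+(1-\lambda)^\nu\}\le(1+\lambda^2)^{\nu/2}.$$
Both sides have value $1$ and derivative $0$ at $\lambda=0$. The second derivative of the left side is $\frac\nu2\{(1+\lambda)^{\nu-2}+(1-\lambda)^{\nu-2}\}$. By Jensen's inequality this is at most $\nu(1+\lambda^2)^{\nu/2-1}$, which is at most the second derivative of the right side. This proves (15).

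Now regard $a$ as the sequence of labels in increasing order of $x$, and $J$ as the positions of $I$. For $|J|=s$, let $w$ be the sum over types in the definition of $W$, which depends only on $a_J$. Put $w=0$ otherwise. Then $0\le w\le N^2$. Also $Ew\le N^2\alpha$, because $a_J$ is a uniform arrangement given its counts.

The events $|J|=s$ and $\sum a_i=0$ each have probability at least $1/(N+1)$, and conditioning on them recovers the actual null model. Therefore
$$\|W\|_2\lesssim\|w\|_{1+\rho_d}\lesssim M^{-1/(1+\rho_d)}=d^{\gamma+o(1)}/M.$$

*Regime (L), lower bound.* Call a cut *positive* if $p_R>p_L$ and *negative* if $p_R<p_L$. Call $I$ *balanced* if its class counts are equal. The gain at a given position is the square of a linear form in the ordered labels, whose coefficient vector has length one. Apply Hoeffding's inequality to independent signs, condition on balance, and sum over the positions. At a balanced root this gives
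$$P_0\{G\ge g\}\le2N^2e^{-g/2}.$$
Put $g^*=2\log(4N^2M)$. At a balanced root, an entry with gain at least $g^*$ has $U\le1/(2M)$, and so $\psi(U)\ge1/2$. Define
$$R(x)=P_I\{I\text{ is balanced and some positive cut of }x\text{ on }I\text{ has gain}\ge g^*\}.$$
Then $E_0R\le1/(2M)$.

We first bound $\|R\|_2$ from below. The signs $\iota_i=y_i\operatorname{sign}(x_i)$ are independent and uniform under $P_0$. Let $\lambda=\sqrt{g^*/s}$, which tends to zero in regime (L). If $I$ is balanced and $\sum_{i\in I}\iota_i\ge s\lambda$, the cut at zero is positive and has gain at least $(\sum_{i\in I}\iota_i)^2/s\ge g^*$.

Put $\lambda'=\rho\lambda/(1+\rho)$ and $\Pi=\prod_{i\le N}(1+\lambda'\iota_i)$. Under the density $\Pi$, the signs are independent with mean $\lambda'$. Stirling's formula for the binomial distribution gives
$$E_0[\Pi R]\gtrsim\exp\{-(1+o(1))\,s(\lambda-\lambda')^2/2\}=\exp\Big\{-\frac{(1+o(1))\,g^*}{2(1+\rho)^2}\Big\}.$$
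Also $E_0\Pi^2\le e^{N\lambda'^2}=\exp\{(1+o(1))\rho g^*/(1+\rho)^2\}$. By the Cauchy–Schwarz inequality,
$$\|R\|_2^2\ge\frac{(E_0[\Pi R])^2}{E_0\Pi^2}\ge M^{-2/(1+\rho)+o(1)}=d^{2\gamma+o(1)}/M^2.\tag{16}$$

It remains to pass from $R$ to $K$. Define $W_-$ as $W$, but use in (5) the largest gain among the negative cuts, taken to be zero if there are none. Then $W_-\le W$. By Lemma 5.1, a positive chosen cut makes a nonnegative contribution to $f_A$. On the event $\mathcal E=\{\max|x_i|\le2\sqrt{\log N}\}$, a root counted by $R$ either contributes at least $cN^{-5/2}$ or has a negative chosen cut. Hence
$$K\ge cN^{-5/2}R-(N+1)W_-\qquad\text{on }\mathcal E.\tag{17}$$

Increasing any of the independent variables $y_ix_i$ cannot decrease any of the sums $Q_k$ at any node. So $R$ is increasing and $W_-$ is decreasing in these variables. By Harris's inequality [10], such functions are negatively correlated, and therefore
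$$E_0[RW_-]\le E_0R\;E_0W_-\lesssim M^{-2}.$$
By (16), this is smaller than $\|R\|_2^2$ by a power of $d$. The event $\mathcal E$ is independent of the ranks, and its probability tends to one. Multiplying (17) by $R1_{\mathcal E}$ and integrating gives $\|K\|_2\|R\|_2\gtrsim\|R\|_2^2$. With (16), this completes the proof. □

### 5.3. Proof of Theorem 3.1

*Step 1: The mean.* Negating all the data and exchanging the labels preserves the law of the training set. It changes the class of $\mathbf z$ and the sign of $F$. Thus $F$ has mean $-\mu_d$ when $\mathbf z$ comes from $C_-$.

Change the means of $z_1,\dots,z_d$ from $-\theta_j$ to $\theta_j$, one at a time. With $H_j$ computed under the law in force at the $j$th change,
$$2\mu_d=\sum_jE_0\big[H_j(x,u)\,L_j(x)\,2e^{-\theta_j^2/2}\sinh(\theta_ju)\big].$$
Reflecting one feature does not affect the score, so $H_j(-x,-u)=H_j(x,u)$ almost everywhere. Hence
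$$\mu_d=\sum_je^{-(N+1)\theta_j^2/2}\,E_0\big[(H_j-H_j^\circ)\sinh(\theta_jS)\sinh(\theta_ju)\big].$$
The product of the hyperbolic sines differs from $\theta_j^2Su$ by at most $\theta_j^4(|S|+|u|)^4e^{|\theta_j|(|S|+|u|)}$. We bound its effect by (7), (8) and the independence used in (4). Applying (9) to the main term, we obtain
$$\mu_d=\sum_j\theta_j^2\Big\{\frac MdE_0[SK]+O(d^{-1-c})\Big\}.$$
By (10), $\mu_d=d^{2\delta-1+o(1)}$.

*Step 2: The additive part.* From now on $\mathbf z$ comes from $C_+$. Put
$$Y_j=H_j(X_j,z_j)-\mu_d,\qquad D_j=D_j^{\theta_j}(X_j),\qquad\tau_d^2=\sum_j\operatorname{Var}Y_j.$$
By the Cauchy–Schwarz inequality given $X_j$, and by (8) and (4),
$$ED_j^2\le\operatorname{Var}Y_j\lesssim(M/d)^2\|W\|_2^2.$$
By (9) and (4), $ED_j^2=(M/d)^2\{\|K\|_2^2+O(d^{-c}\|W\|_2^2)\}$. Lemma 5.5 now shows that $ED_j^2$ and $\operatorname{Var}Y_j$ are both $d^{2\gamma-2+o(1)}$, uniformly in $j$. Thus $\tau_d=d^{\gamma-1/2+o(1)}$.

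Let $\bar\alpha=2^N\alpha$ in regime (S), and $\bar\alpha=1$ in regime (L). This bounds the probability, over the marks alone, that a given column is strong at a given node. Put $\beta=\bar\alpha M/d$. By (8), $|Y_j|\lesssim\beta$ and $|D_j|\lesssim\beta$.

The ratio $\beta/\tau_d$ is $d^{-1/2+o(1)}$ in regime (S), and $d^{\kappa/(1+\rho)-1/2+o(1)}$ in regime (L). Since $\kappa<2/3$ and $\rho\ge1/3$,
$$\beta\le d^{-c}\tau_d.\tag{18}$$
The $Y_j$ are independent and centered, so Lindeberg's theorem shows that $\sum_jY_j/\tau_d$ converges in distribution to $N(0,1)$.

*Step 3: The interactions.* Let $Z=F-\mu_d-\sum_jY_j$. Let $\Delta_j$ denote the change caused by replacing the data of feature $j$ by an independent copy. In the orthogonal decomposition of $F$ over sets of features [6], $Z$ is the sum of the components that involve at least two features. Therefore
$$EZ^2\le\sum_{j<j'}E(\Delta_j\Delta_{j'}F)^2.$$

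Fix the subsample, the lists and the marks, and consider the four paths given by the two copies of $j$ and of $j'$. If $\Delta_j\Delta_{j'}T\ne0$, each of the two features wins on at least one of these paths. On any path, the first win by either feature occurs at a node of the path that is blind to both. Likewise, the first win by $j$ occurs at a node of a $j$-blind path. Hence, possibly after exchanging $j$ and $j'$, there are steps $\ell,\ell'$ such that:

1. $j'\in J_{\ell'}$, and a copy of $j'$ is strong at step $\ell'$ of the path blind to both features;
2. $j\in J_\ell$, and a copy of $j$ is strong at step $\ell$ of one of the two $j$-blind paths.

For given $\ell$ and $\ell'$, both features are listed with probability at most $(M/d)^2$. None of these nodes depends on the data or marks of $j$, and the node in the first event does not depend on those of $j'$. Integrate first over the marks of $j$ and then over those of $j'$. This gives $|\Delta_j\Delta_{j'}F|\lesssim\beta^2$ for all values of the data.

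Integrating over the data as well, in the same order, replaces $\bar\alpha$ by $2\alpha$. So $E|\Delta_j\Delta_{j'}F|\lesssim(\alpha M/d)^2\lesssim d^{-2}$. Multiplying the two bounds and summing over the pairs, we find
$$EZ^2\lesssim\beta^2.\tag{19}$$
By (18), $Z/\tau_d\to0$ in probability. This proves the asymptotic normality of the modified score, and hence of the original score.

*Step 4: The vote.* For $B=\infty$, (3) follows at once. For finite $B$, given the data, the votes of the original trees are independent signs with mean $F$. Let $\pi_B(f)$ be the probability that the majority of $B$ independent signs with mean $f$ is negative, with ties broken by a coin toss. Then
$$\sup_B|\pi_B(f)-\Phi(-\sqrt Bf)|\to0\qquad\text{as }f\to0.$$
This follows from the Berry–Esseen theorem for large $B$, and from continuity and $\pi_B(0)=1/2$ for bounded $B$. Since $F\to0$ in probability, $e_d=E\Phi(-\sqrt BF)+o(1)$.

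The function $f\mapsto\Phi(-\sqrt Bf)$ is monotone with values in $[0,1]$, and the distribution function of $F$ is uniformly close to that of $N(\mu_d,\tau_d^2)$. We may therefore compute the expectation under this normal law, which gives (3).

Finally, $\mu_d/\tau_d=d^{2\delta-1/2-\gamma+o(1)}$, and $\mu_d\sqrt B=d^{2\delta-1+b/2+o(1)}$ for finite $b$, while $\mu_d\sqrt B\to\infty$ for $b=\infty$. Both quantities tend to infinity if $\delta>\delta^*$, and at least one tends to zero if $\delta<\delta^*$. □

### 5.4. Proof of Proposition 3.1

Let $D=(D_1,\dots,D_d)^\top$. Up to a negligible term, $\widehat v-D$ is the conditional covariance of $\mathbf z$ and $Z$. By Bessel's inequality and (19), $E\|\widehat v-D\|^2\lesssim\beta^2$.

The sum $\|D\|^2$ has independent terms, each $\lesssim\beta^2$, and its mean is $d^{2\gamma-1+o(1)}$. By (18) and Chebyshev's inequality, $\|D\|^2/E\|D\|^2\to1$ in probability. Consequently $\|\widehat v-D\|/\|D\|\to0$ in probability.

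The MD direction is that of $\mathbf S=(S(X_1),\dots,S(X_d))^\top$, and $\|\mathbf S\|^2\ge d$ with probability tending to one. By (8), (4) and (7),
$$E|\langle D,\mathbf S\rangle|\lesssim d\cdot\frac Md\,E_0W\lesssim1.$$
The cosine of the angle between $D$ and $\mathbf S$ is therefore $O_P(d^{-\gamma+o(1)})$. It tends to zero because $\gamma>0$ in regime (L). □
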